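\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\prog}{prog}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{A Note on Muon without Independent Samples:\\ Optimal Rates and the Threshold for Batch-Free Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note removes the independence of the samples from the convergence theory of Muon. On Markov data, unmodified Muon with batch size one keeps its $T^{-1/4}$ rate, with a variance bound only under the stationary law, provided the noise is H\"older continuous in mean square with exponent above $1/3$. The threshold $1/3$ is sharp, and plain SGD needs at least $1/2$. We also determine the optimal sample complexity under geometric and polynomial mixing, among zero-respecting methods, and show that Muon attains it.
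\end{abstract}

\section{Introduction}
Muon \citep{jordan2024} trains a weight matrix by stepping along the orthogonal factor of a momentum buffer. We study it on the problem
\begin{equation}
\min_{X\in\RR^{m\times n}} f(X)=\E_{\xi\sim\cD}[F(X,\xi)],\qquad m\ge n.
\end{equation}
Let $g(X,\xi)$ denote $\nabla F(X,\xi)$, or any other unbiased estimator of $\nabla f(X)$. Given a stream $\xi_1,\xi_2,\dots$, a batch size $b$, a momentum $\beta\in[0,1)$ and a step size $\eta>0$, Muon starts from a fixed $X_1$ and $B_0=0$ and repeats
\begin{equation}\label{eq:muon}
\begin{aligned}
&G_t\leftarrow \frac1b\sum_{i=b(t-1)+1}^{bt} g(X_t,\xi_i),\\
&B_t\leftarrow \beta B_{t-1}+(1-\beta)G_t,\\
&O_t\leftarrow U_tV_t^\top,\text{ with compact SVD } B_t=U_t\Sigma_tV_t^\top,\\
&X_{t+1}\leftarrow X_t-\eta O_t,
\end{aligned}
\end{equation}
where $O_t=0$ if $B_t=0$.

The main theorem of \citet{li2025} states a rate $T^{-1/4}$ for $b=1$ with tuned $\beta$, and a rate $T^{-1/2}$ for $b=T$ with constant $\beta$. Later analyses measure the gradient in the nuclear norm \citep{pethick2025,kovalev2025,shen2026}; see Remark \ref{rem:source}. In the notation of Section \ref{sec:upper} the leading term is $(nL_*R\sigma^2/T)^{1/4}$. For independent samples and large $m$, no method that uses only stochastic gradients improves on it \citep{zhang2026,hubler2026}.

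All of these results draw fresh independent samples. Consecutive pieces of a text, a time series or a trajectory are not independent. The only analysis of Muon that we know without this assumption treats shuffling of a finite sum \citep{huang2026}. We prove a bound for \eqref{eq:muon} on an arbitrary stationary stream (Theorem \ref{thm:main}), together with lower bounds. The conclusions are as follows.
\begin{itemize}
\item On a uniformly ergodic Markov chain both rates above survive, under a regularity condition on the noise. The leading term contains the long-run variance in place of $\sigma^2$, and no further dependence on the mixing time. If the long-run variance vanishes and the noise is Lipschitz, the batch-free rate improves to $T^{-1/3}$ (Theorem \ref{thm:markov}).
\item Under geometric mixing Muon needs $\epsilon^{-4}\log(1/\epsilon)$ samples, and under polynomial mixing of order $a$ it needs $\epsilon^{-4-2/a}$. Both counts are optimal among zero-respecting methods (Theorems \ref{thm:complexity} and \ref{thm:lower}).
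\item Let $\gamma$ be the mean-square H\"older exponent of the noise. Batch size one keeps the $T^{-1/4}$ rate on Markov data if $\gamma>1/3$, and loses it under every constant tuning if $\gamma<1/3$. Plain SGD loses it already for $\gamma<1/2$ (Theorem \ref{thm:threshold}).
\end{itemize}

Dependent data have been studied at length for other methods. The nonconvex guarantees that we know bound the gradients, the noise, or the solution of a Poisson equation uniformly over the states of a chain \citep{sun2018,karimi2019,dorfman2022,even2023,beznosikov2023}. They also use either Lipschitz regularity in each state or batching. Another route is to discard most of the samples \citep{nagaraj2020}. Here every sample is used, and the size and regularity of the noise are controlled only on average over $\cD$.

\section{Convergence of Muon on a dependent stream}\label{sec:upper}

Write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and let
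\[
\cE_T=\frac1T\sum_{t=1}^T\E\|\nabla f(X_t)\|_* .
\]
We assume that $f(X_1)-\inf f\le R$ and
\begin{equation}\label{eq:smooth}
\|\nabla f(X)-\nabla f(Y)\|_*\le L_*\|X-Y\|_2 .
\end{equation}
Frobenius smoothness with constant $L$, as in \citet{li2025}, implies \eqref{eq:smooth} with $L_*=nL$. The stream is stationary, takes values in a Polish space, and has marginal law $\cD$. For each fixed $X$, the noise $\zeta(X,\xi)=g(X,\xi)-\nabla f(X)$ satisfies
\begin{equation}\label{eq:variance}
\E_{\xi\sim\cD}\,\zeta(X,\xi)=0,\qquad \E_{\xi\sim\cD}\|\zeta(X,\xi)\|_F^2\le\sigma^2 .
\end{equation}

Our bound involves three further quantities:
\begin{align*}
\theta(d)&=\sup_{i}\big\|\mathrm{Law}(\xi_{\le i},\xi_{>i+d})-\mathrm{Law}(\xi_{\le i})\otimes\mathrm{Law}(\xi_{>i+d})\big\|_{\mathrm{TV}},\\
v(d)&=\sup_X\max_{l\le d}\E\Big\|\sum_{i=1}^l\zeta(X,\xi_i)\Big\|_F^2\ \le\ d^2\sigma^2,\\
\omega(r)&=\sup_X\Big(\E_{\xi\sim\cD}\sup_{\|Y-X\|_2\le r}\|\zeta(Y,\xi)-\zeta(X,\xi)\|_*^2\Big)^{1/2}.
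\end{align*}
They are the absolute regularity coefficient of the stream, the variance of its partial sums, and the modulus of continuity of the noise. Total variation is normalized to lie in $[0,1]$, and suprema inside expectations are assumed measurable. For explicit rates we will suppose that
\begin{equation}\label{eq:holder}
\omega(r)\le Hr^\gamma\quad\text{for all } r>0,\qquad \gamma\in[0,1].
\end{equation}
Sample gradients with a square-integrable Lipschitz constant give $\gamma=1$. Jumps are allowed: bounded noise that is uniformly Lipschitz on each given ball of radius $r$, except with probability $\cO(r)$, gives $\gamma=1/2$. If $\E\sup_X\|\zeta(X,\xi)\|_F^2\le\sigma^2$, then \eqref{eq:holder} holds with $\gamma=0$ and $H=2\sqrt n\sigma$, with no continuity at all.

Put $\alpha=1-\beta$, and let $W=b/\alpha$ be the effective number of samples in the buffer. Sample $i$ is used at step $t(i)=\lceil i/b\rceil$, and we set $t(i)=1$ for $i\le0$. The noise in $B_t$ is
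\begin{equation}\label{eq:Z}
Z_t=\sum_{i=1}^{bt}w_i\,\zeta(X_{t(i)},\xi_i),\qquad w_i=\frac{\beta^{t-t(i)}}{W}.
\end{equation}
The weights are nondecreasing in $i$, are at most $1/W$, and have sum at most one.

We begin with a descent lemma. It is the argument of \citet{cutkosky2020} in the nuclear norm, as in \citet{kovalev2025} and \citet{shen2026}.

\begin{lemma}\label{lem:descent}
Every trajectory of \eqref{eq:muon} satisfies
\[
\frac1T\sum_{t=1}^T\|\nabla f(X_t)\|_*\le\frac{2R}{\eta T}+\frac{4L_*\eta}{\alpha}+\frac2T\sum_{t=1}^T\|Z_t\|_* .
\]
\end{lemma}
\begin{proof}
Write $\nabla_t=\nabla f(X_t)$. Since $\|O_t\|_2\le1$ and $\langle B_t,O_t\rangle=\|B_t\|_*$, smoothness gives
\begin{equation}\label{eq:onestep}
f(X_{t+1})\le f(X_t)-\eta\|\nabla_t\|_*+2\eta\|B_t-\nabla_t\|_*+\frac{L_*\eta^2}{2}.
\end{equation}
Unrolling the momentum recursion,
\[
B_t-\nabla_t=-\beta^t\nabla_1+\sum_{s=2}^t\beta^{t-s+1}(\nabla_{s-1}-\nabla_s)+Z_t,
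\]
and the middle term has nuclear norm at most $L_*\eta\beta/\alpha$. A step of length $\|\nabla_1\|_*/L_*$ against the orthogonal factor of $\nabla_1$ lowers $f$ by at least $\|\nabla_1\|_*^2/(2L_*)$, so $\|\nabla_1\|_*\le\sqrt{2L_*R}$. Also $\sum_{t\le T}\beta^t\le\min\{T,1/\alpha\}\le\sqrt{T/\alpha}$. Hence
\[
2\eta\|\nabla_1\|_*\sum_{t=1}^T\beta^t\le R+\frac{2L_*\eta^2T}{\alpha}.
\]
Sum \eqref{eq:onestep} over $t$, use $1/2+2\beta/\alpha\le2/\alpha$, and divide by $\eta T$.
\end{proof}

It remains to bound $Z_t$. The iterate $X_{t(i)}$ is correlated with $\xi_i$, so \eqref{eq:variance} controls neither the mean nor the size of the terms in \eqref{eq:Z}. We use the following coupling of \citet{berbee1979}. Let $U,Y$ be random elements of Polish spaces whose joint law is at total variation distance $\theta$ from the product of its marginals. Then there is a function $Y^*$ of $(U,Y)$ and of an independent uniform variable such that $Y^*$ is independent of $U$, has the law of $Y$, and satisfies $\PP(Y^*\ne Y)=\theta$.

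Passing to independent blocks is classical \citep{yu1994}, and so is comparison with an older iterate \citep{duchi2012}. The extra step needed here is to control the noise where the coupling fails. We do this by coupling again at doubled lags. The step works because Muon moves by at most $\eta$ however large a sample is.

\begin{lemma}\label{lem:noise}
Define
\[
\Delta(l)=\omega\big(\lceil l/b\rceil\eta\big),\qquad
\Gamma(d)=\sum_{l\ge0}\sqrt{\theta(2^ld)}\,\big(\sqrt n\sigma+\Delta(2^{l+1}d)\big).
\]
For every $t$ and every integer $1\le d\le W$,
\[
\E\|Z_t\|_*\le3\sqrt{\frac{n\,v(d)}{dW}}+\min\Big\{1,\frac{2d}{b}\Big\}\Delta(2d)+2\Gamma(d).
\]
\end{lemma}
\begin{proof}
We repeatedly use that $X_{t(i)}$ is a function of $\xi_{<i}$, and that
\begin{equation}\label{eq:slow}
\|X_{t(i)}-X_{t(i-l)}\|_2\le\lceil l/b\rceil\eta .
\end{equation}

Split the indices into blocks $I_j=\{(j-1)d+1,\dots,jd\}$. Apply the coupling to $U=\xi_{\le(j-2)d}$ and $Y=(\xi_i)_{i\in I_j}$, with a new uniform variable $u_j$ for each $j$. Call the result $(\xi_i^*)_{i\in I_j}$; for $j\le2$ take $\xi_i^*=\xi_i$. The event $E_j$ that the block differs from its copy has probability at most $\theta(d)$.

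Let $\mathcal G_j$ be generated by $\xi_{\le(j-2)d}$ and $u_1,\dots,u_{j-1}$. The copy of block $j$ is independent of $\mathcal G_j$, because $u_1,\dots,u_{j-1}$ are independent of the stream and of $u_j$. The point $A_j=X_{t((j-2)d+1)}$ is $\mathcal G_j$-measurable. For $i\in I_j$ write
\begin{equation}\label{eq:split}
\begin{aligned}
\zeta(X_{t(i)},\xi_i)=\zeta(A_j,\xi_i^*)
&+\big[\zeta(X_{t(i)},\xi_i^*)-\zeta(A_j,\xi_i^*)\big]\one_{E_j^c}\\
&+\big[\zeta(X_{t(i)},\xi_i)-\zeta(A_j,\xi_i^*)\big]\one_{E_j}.
\end{aligned}
\end{equation}
We bound the contribution of each term to \eqref{eq:Z}.

\emph{First term.} Let $Q_j=\sum_{i\in I_j,\,i\le bt}w_i\zeta(A_j,\xi_i^*)$, and let $\bar w_j$ be the largest weight in this sum. Then $\E[Q_j\mid\mathcal G_j]=0$, and $Q_{j'}$ is $\mathcal G_j$-measurable for $j'\le j-2$. Only neighboring blocks can therefore be correlated, so
\[
\E\Big\|\sum_jQ_j\Big\|_F^2\le3\sum_j\E\|Q_j\|_F^2 .
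\]
Since the weights are nondecreasing, $Q_j$ is a nonnegative combination of unweighted sums over final segments of its index set, with coefficients adding up to $\bar w_j$. Conditioning on $\mathcal G_j$ and using Minkowski's inequality and stationarity gives $\E\|Q_j\|_F^2\le\bar w_j^2v(d)$.

For all but the last two blocks, $\bar w_j^2\le d^{-1}\sum_{i\in I_{j+1}}w_i^2$. Since $\sum_iw_i^2\le1/W$ and $d\le W$,
\[
\sum_j\bar w_j^2\le\frac{2}{W^2}+\frac1{dW}\le\frac3{dW}.
\]
With $\|\cdot\|_*\le\sqrt n\|\cdot\|_F$, we get $\E\|\sum_jQ_j\|_*\le3\sqrt{nv(d)/(dW)}$.

\emph{Second term.} By \eqref{eq:slow}, $X_{t(i)}$ lies within $\lceil2d/b\rceil\eta$ of $A_j$. As $\xi_i^*$ is independent of $A_j$, the expected nuclear norm of this term is at most $\Delta(2d)$. Unless $i$ is among the first $2d$ indices of its batch, we have $A_j=X_{t(i)}$ and the term vanishes. Weights are constant within a batch, so the total contribution is at most $\min\{1,2d/b\}\Delta(2d)$.

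\emph{Third term.} Cauchy--Schwarz gives $\E[\|\zeta(A_j,\xi_i^*)\|_*\one_{E_j}]\le\sqrt n\sigma\sqrt{\theta(d)}\le\Gamma(d)$.

For the other part, fix $i$. For each $l\ge1$, couple $\xi_i$ with a copy $\xi^{(l)}$ independent of $\xi_{<i-2^ld}$, taking $\xi^{(l)}=\xi_i$ when this past is empty. Set $E^{(0)}=E_j$ and $E^{(l)}=\{\xi^{(l)}\ne\xi_i\}$. Then $\PP(E^{(l)})\le\theta(2^ld)$ for all $l\ge0$, and $E^{(l)}$ is empty for large $l$. Define
\[
\Psi_l=\sup\Big\{\|\zeta(Y,\xi^{(l)})\|_*:\ \|Y-X_{t(i-2^ld)}\|_2\le\lceil2^ld/b\rceil\eta\Big\}.
\]
The center of this ball is independent of $\xi^{(l)}$, so $(\E\Psi_l^2)^{1/2}\le\sqrt n\sigma+\Delta(2^ld)$. By \eqref{eq:slow}, we have $\|\zeta(X_{t(i)},\xi_i)\|_*\le\Psi_l$ outside $E^{(l)}$. The sets $E^{(l-1)}\setminus E^{(l)}$, $l\ge1$, cover $E_j$. Therefore
\[
\E\big[\|\zeta(X_{t(i)},\xi_i)\|_*\one_{E_j}\big]\le\sum_{l\ge1}\E\big[\Psi_l\one_{E^{(l-1)}}\big]\le\Gamma(d),
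\]
again by Cauchy--Schwarz. Since $\sum_iw_i\le1$, the third term of \eqref{eq:split} contributes at most $2\Gamma(d)$.
\end{proof}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:smooth} and \eqref{eq:variance}. For all $\eta,\beta,b,T$ and every integer $1\le d\le W$, update \eqref{eq:muon} satisfies
\begin{equation}\label{eq:main}
\cE_T\le\frac{2R}{\eta T}+\frac{4L_*\eta}{\alpha}+6\sqrt{\frac{n\,v(d)}{dW}}+2\min\Big\{1,\frac{2d}b\Big\}\Delta(2d)+4\Gamma(d).
\end{equation}
For independent samples the last three terms can be replaced by $2\sigma\sqrt{n/W}$, with no condition on $\omega$.
\end{theorem}
\begin{proof}
Combine Lemmas \ref{lem:descent} and \ref{lem:noise}. For independent samples, \eqref{eq:Z} is a sum of martingale differences, so $\E\|Z_t\|_F^2\le\sigma^2\sum_iw_i^2\le\sigma^2/W$.
\end{proof}

The lag $d$ belongs to the analysis and is not an input of the algorithm. Under \eqref{eq:holder}, the inequality $\lceil2^lx\rceil\le2^l\lceil x\rceil$ gives
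\begin{equation}\label{eq:Gamma}
\Delta(2d)\le Hr^\gamma,\qquad
\Gamma(d)\le(\sqrt n\sigma+Hr^\gamma)\sum_{l\ge0}2^{l\gamma}\sqrt{\theta(2^ld)},\qquad r=\lceil2d/b\rceil\eta .
\end{equation}

We first apply this to the two regimes of \citet{li2025}. A stationary Markov chain with kernel $P$ has \emph{mixing time} $\tau\in\mathbb N$ if $\sup_\xi\|P^j(\xi,\cdot)-\cD\|_{\mathrm{TV}}\le2^{-\lfloor j/\tau\rfloor}$ for all $j$. Its \emph{long-run variance} is
\[
\sigma_\infty^2=\sup_X\sum_{j\in\mathbb Z}c_j(X),\qquad c_j(X)=\E\big\langle\zeta(X,\xi_1),\zeta(X,\xi_{1+|j|})\big\rangle .
\]

\begin{theorem}\label{thm:markov}
Assume \eqref{eq:smooth}, \eqref{eq:variance} and \eqref{eq:holder}, and let the stream be a Markov chain with mixing time $\tau$. Then $\sigma_\infty^2\le14\tau\sigma^2$, and the following hold as $T\to\infty$ with the problem parameters fixed.

(a) If $\sigma_\infty>0$, take $b=1$, $\alpha=\sqrt{L_*R/(n\sigma_\infty^2T)}$ and $\eta=\sqrt{\alpha R/(L_*T)}$. Then
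\[
\cE_T\le15\Big(\frac{nL_*R\sigma_\infty^2}{T}\Big)^{1/4}+\cO\bigg(\Big(\frac{\log T}{T^{3/4}}\Big)^{\gamma}\bigg).
\]
The last term is $o(T^{-1/4})$ whenever $\gamma>1/3$.

(b) For any constant $\beta$ and any $\gamma\in[0,1]$, take $b=T$ and $\eta=\sqrt{\alpha R/(L_*T)}$. Then
\[
\cE_T\le6\sqrt{\frac{L_*R}{\alpha T}}+6\sigma_\infty\sqrt{\frac{n\alpha}{T}}+o(T^{-1/2}).
\]

(c) If $\sigma_\infty=0$ and $\gamma=1$, take $b=1$, $\alpha=1/\lceil T^{1/3}\rceil$ and $\eta=T^{-2/3}$. Then $\cE_T=\cO(T^{-1/3})$.
\end{theorem}
\begin{proof}
Put $\kappa_j=2^{-\lfloor j/\tau\rfloor}$. By the Markov property, $\theta(j)\le\kappa_j$. We recall the proof of the covariance inequality of \citet{ibragimov1962}. Let $h=\zeta(X,\cdot)$. The measure $|P^j(\xi,\cdot)-\cD|$ has mass at most $2\kappa_j$ and is dominated by $P^j(\xi,\cdot)+\cD$. Since $h$ has mean zero, Cauchy--Schwarz gives
\[
\|P^jh(\xi)\|_F^2\le2\kappa_j\big(P^j\|h\|_F^2(\xi)+\sigma^2\big).
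\]
Averaging over $\xi\sim\cD$ yields $|c_j(X)|\le2\sigma^2\sqrt{\kappa_{|j|}}$. Hence $\sum_j|c_j|\le14\tau\sigma^2$ and $\sum_j|j||c_j|\le47\tau^2\sigma^2$. A partial sum of length $l$ has second moment $\sum_j(l-|j|)_+c_j=l\sum_jc_j-\sum_j\min\{|j|,l\}c_j$, so
\begin{equation}\label{eq:vmarkov}
v(d)\le\min\big\{14\tau d\sigma^2,\ d\sigma_\infty^2+47\tau^2\sigma^2\big\}.
\end{equation}

Choose $d=2\tau\lceil\log_2T\rceil$ in (a) and (b), and $d=W=\lceil T^{1/3}\rceil$ in (c). In each case, for large $T$, we have $d\le W$, $r=\cO(1)$ and $\sqrt{\theta(2^ld)}\le T^{-2^l}$. So $\Gamma(d)=\cO(1/T)$ by \eqref{eq:Gamma}.

In (a), each of $R/(\eta T)$, $L_*\eta/\alpha$ and $\sigma_\infty\sqrt{n\alpha}$ equals $(nL_*R\sigma_\infty^2/T)^{1/4}$. Moreover $v(d)\le2d\sigma_\infty^2$ for large $T$, and $r=\cO(T^{-3/4}\log T)$. Now use \eqref{eq:main} and $6+6\sqrt2<15$.

In (b), we have $\sqrt{v(d)/d}\le\sigma_\infty+o(1)$ and $W=T/\alpha$, and the fourth term of \eqref{eq:main} is $\cO(T^{-1}\log T)$.

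In (c), we have $v(d)=\cO(1)$, and each of the first four terms of \eqref{eq:main} is $\cO(T^{-1/3})$.
\end{proof}

We next count samples, now for streams that need not be Markov. For a target $\epsilon>0$ let
\[
K=\frac{L_*R}{\epsilon^2},\qquad S=\frac{n\sigma^2}{\epsilon^2}.
\]
Independent data require order $KS$ samples. The factor $M$ in the table below is the price of dependence; here $\tau\in\mathbb N$.
\begin{center}
\begin{tabular}{llll}
\toprule
stream & condition & lag $d$ & factor $M$\\
\midrule
finite memory & $\theta(\tau)=0$ & $\tau$ & $\tau$\\
Markov chain & mixing time $\tau$ & $\tau\lceil\log_2S\rceil$ & $\tau$\\
geometric mixing & $\theta(j)\le e^{-j/\tau}$ & $\lceil\tau\log S\rceil$ & $\lceil\tau\log S\rceil$\\
polynomial mixing & $\theta(j)\le(\tau/j)^a$, $a>2\gamma$ & $\lceil\tau S^{1/a}\rceil$ & $\lceil\tau S^{1/a}\rceil$\\
\bottomrule
\end{tabular}
\end{center}

\begin{theorem}\label{thm:complexity}
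Assume \eqref{eq:smooth}, \eqref{eq:variance}, \eqref{eq:holder} and one row of the table. Let $K\ge1$, $S\ge4$ and $H(\epsilon/L_*)^\gamma\le2\sqrt n\sigma$. For any batch size $b\le MS$, take $\alpha=b/(MS)$, $\eta=\alpha\epsilon/L_*$ and $T=\lceil K/\alpha\rceil$. Then \eqref{eq:muon} uses at most $2MKS$ samples, and
\begin{equation}\label{eq:complexity}
\cE_T\le\cO\bigg(\epsilon+H\min\Big\{1,\frac db\Big\}^{1-\gamma}\Big(\frac dM\cdot\frac{\epsilon^3}{n\sigma^2L_*}\Big)^\gamma\bigg).
\end{equation}
The hidden constant is absolute, except that it depends on $a-2\gamma$ in the last row.
\end{theorem}
\begin{proof}
Here $W=MS\ge d$ and $bT\le WK+b\le2WK$. The first two terms of \eqref{eq:main} add up to at most $6\epsilon$. In every row $v(d)\le14Md\sigma^2$, by \eqref{eq:vmarkov} or by $v(d)\le d^2\sigma^2$. The third term is therefore at most $6\sqrt{14}\,\epsilon$.

Next,
\[
r=\lceil2d/b\rceil\eta\le\frac{3\max\{d,b\}\,\epsilon}{WL_*}\le\frac{3\epsilon}{L_*}.
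\]
The first of these bounds turns the fourth term of \eqref{eq:main} into the second term of \eqref{eq:complexity}. The second gives $Hr^\gamma\le6\sqrt n\sigma$.

Finally, $\theta(2^ld)$ is zero in the first row, at most $S^{-2^l}$ in the next two, and at most $2^{-la}/S$ in the last. So the series in \eqref{eq:Gamma} is $\cO(S^{-1/2})$, and $\Gamma(d)=\cO(\sqrt n\sigma/\sqrt S)=\cO(\epsilon)$.
\end{proof}

\begin{remark}\label{rem:batch}
As $\epsilon\to0$, the right side of \eqref{eq:complexity} is $\cO(\epsilon)$ in each of the following cases.
\begin{itemize}
\item If $\gamma>1/3$, every $b\le MS$ works. At $b=1$ the four rows give the rates $T^{-1/4}$, $T^{-1/4}$, $(T^{-1}\log T)^{1/4}$ and $T^{-a/(4a+2)}$.
\item If $\gamma=0$ and $H=2\sqrt n\sigma$, then $b=\lceil d\sqrt S\rceil$ works. No continuity is needed.
\item If $\gamma\le1/3$ and the memory is finite, a batch of order $\epsilon^{-(1-3\gamma)/(1-\gamma)}$ works.
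\end{itemize}
\end{remark}

\begin{remark}\label{rem:source}
For independent samples, Theorem \ref{thm:main} gives the known leading term of \citet{shen2026}. Our bounds also control the Frobenius norm, but with $L_*=nL$ their leading term has a factor $\sqrt n$ that is absent from the statement of \citet{li2025}. The proof of that statement relies on
\[
-\langle\nabla_t,O_t\rangle\le-\tfrac14\|\nabla_t\|_F+\tfrac52\|\nabla_t-B_t\|_F,
\]
which is false in general. Take $n>101$, $c=2/(n-1)$, $\nabla_t=\diag(1,c,\dots,c)$ and $B_t=\diag(1,-c,\dots,-c)$. The left side is $1$ and the right side is below $10/\sqrt{n-1}$. We therefore compare with the nuclear-norm form of the theorem.
\end{remark}

\section{Lower bounds}\label{sec:lower}

We first show that no factor $M$ in the table can be reduced. Consider a possibly randomized algorithm whose $i$-th query $X$ is answered by $g(X,\xi_i)$. Call it \emph{zero-respecting} if each nonzero row of a query or of the output was nonzero in some earlier answer. This is a row-wise form of the notion of \citet{carmon2020}. It includes SGD and Muon started at zero, with any batching, momentum or discarding of samples.

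For $x\in\RR^k$, let $|x|$ be its Euclidean norm and $\prog(x)$ the index of its last nonzero entry, with $\prog(0)=0$. We use the chain function of \citet{carmon2020}. By \citet[Lemma 2]{arjevani2023}, for every $k$ there is $\Phi:\RR^k\to\RR$ with a $152$-Lipschitz gradient such that
\begin{equation}\label{eq:chain}
\begin{gathered}
\Phi(0)-\inf\Phi\le12k,\qquad\|\nabla\Phi(x)\|_\infty\le23,\qquad\prog(\nabla\Phi(x))\le\prog(x)+1,\\
|\nabla\Phi(x)|>1\quad\text{whenever } x_k=0 .
\end{gathered}
\end{equation}
Hiding the next coordinate behind a random gate is also due to \citet{arjevani2023}. A single gate that stayed open for many steps would reveal many coordinates, so we give each coordinate its own gate.

\begin{theorem}\label{thm:lower}
Let $C_0=2\cdot184^2$, $K,S\ge C_0$ and $m\ge nK$. Consider either

(i) Markov chains with mixing time $\tau$, and put $M=\tau$; or

(ii) streams with $\theta\le\vartheta$ for a given nonnegative sequence $\vartheta(j)\to0$, and put $M=1+\min\{j\ge0:\vartheta(j)<C_0/S\}$.

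\noindent There is a problem with such a stream, satisfying \eqref{eq:smooth}, \eqref{eq:variance}, $f(0)-\inf f\le R$ and $\omega\le2\sqrt n\sigma$, on which every zero-respecting algorithm needs $\Omega(MKS)$ samples to output $X$ with $\E\|\nabla f(X)\|_*\le\epsilon$. The hidden constant is absolute.
\end{theorem}
\begin{proof}
\emph{The objective.} Let $k=\lfloor K/7296\rfloor\ge4$, $\lambda=304\epsilon/L_*$ and $\phi(x)=2\epsilon\lambda\Phi(x/\lambda)$. Then $\phi$ is $L_*$-smooth and $\phi(0)-\inf\phi\le R$. Let $J_l\in\RR^{m\times n}$ have the identity in its $l$-th block of $n$ rows and zeros elsewhere. Set
\[
x_l(X)=\frac{\langle J_l,X\rangle}{n},\qquad J(y)=\frac1n\sum_{l=1}^ky_lJ_l,\qquad f(X)=\phi(x(X)).
\]
All $n$ singular values of $J(y)$ equal $|y|/n$, so $\|J(y)\|_*=\sqrt n\|J(y)\|_F=|y|$. Also $\nabla f(X)=J(\nabla\phi(x(X)))$ and $|x(X)|\le\|X\|_F/\sqrt n$. Thus $f$ is Frobenius smooth with constant $L_*/n$, which implies \eqref{eq:smooth}.

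\emph{The stream.} Let $q=184^2/S\le1/2$. A \emph{mark} is an independent uniform element of $\{0,1\}^k$. The sample $\xi_i$ is the mark in force at time $i$, or $0$ if there is none.

In case (i), the state is redrawn at time $1$, and with probability $1/\tau$ at each later time. A redraw installs a new mark with probability $q$, and otherwise leaves no mark in force. Since $(1-1/\tau)^j\le2^{-\lfloor j/\tau\rfloor}$, this chain has mixing time $\tau$.

In case (ii), a mark is created at each time in $\mathbb Z$ independently with probability $q/M$. The mark in force at time $i$ is the latest one created in $(i-M,i]$. Then $\theta(j)=0$ for $j\ge M-1$. Resampling all the randomness up to time $i$ changes $\xi_{>i}$ with probability at most $2q$, so $\theta(j)\le2q=C_0/S$ for all $j$. By the choice of $M$, we get $\theta\le\vartheta$.

In both cases, let $2\rho$ be the probability that a mark is in force. Then $\rho\ge(1-e^{-q})/2\ge q/4$, and each entry of $\xi_i$ has mean $\rho$. The expected number of marks that are in force at some time in $1,\dots,N$ is at most $q(1+N/M)$.

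\emph{The noise.} With $x=x(X)$ and $l=\prog(x)+1$, define
\[
\zeta(X,\xi)=\partial_l\phi(x)\Big(\frac{\xi(l)}{\rho}-1\Big)\frac{J_l}{n},
\]
where $\xi(l)$ is the $l$-th entry of $\xi$. Put $\zeta=0$ if $l>k$. This noise has mean zero, and $\sup_X\|\zeta(X,\xi)\|_*\le46\epsilon(1+\one_{\{\xi\ne0\}}/\rho)$. The $L^2$ norm of the right side is at most
\[
46\epsilon\big(1+\sqrt{2/\rho}\big)\le184\epsilon/\sqrt q=\sqrt n\sigma .
\]
Since $\|\zeta\|_*=\sqrt n\|\zeta\|_F$, this proves \eqref{eq:variance} and $\omega\le2\sqrt n\sigma$.

\emph{Progress.} Let $p_i$ be the largest index of a row block that is nonzero in one of the first $i$ answers, or $0$ if there is none. Query $i+1$ has $\prog(x)\le p_i$. By \eqref{eq:chain} and the definition of $\zeta$, we have $p_{i+1}\le p_i+\xi_{i+1}(p_i+1)$ as long as $p_i<k$.

Suppose a mark comes into force when the progress is $p$. The progress made under it is at most the length of its run of ones starting at entry $p+1$. The mark is independent of $p$ and of the times at which marks are created, so this length has conditional mean at most $1$. No progress is made without a mark. Hence $\E p_N\le q(1+N/M)$.

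If $N\le Mk/(4q)$, then $\E p_N\le k/2$. With probability at least $1/2$ the output then has $x_k=0$, and so $\|\nabla f\|_*>2\epsilon$. Finally, $Mk/(4q)=\Omega(MKS)$.
\end{proof}

\begin{remark}
For $S\ge C_0^2$, the values of $M$ in Theorem \ref{thm:lower} agree with all four rows of the table up to constants, which depend only on $a$ in the last row. By Remark \ref{rem:batch}, Muon is therefore optimal among zero-respecting methods on the class $\omega\le2\sqrt n\sigma$, jointly in $n,L_*,R,\sigma,\tau$ and $\epsilon$. In particular, the factor $\log S$ is necessary under geometric mixing, although uniformly ergodic chains do not incur it. We do not claim optimality among all methods on the classes with $\gamma>0$.
\end{remark}

We turn to the term of \eqref{eq:main} that involves $\omega$, which has no counterpart for independent data. The next result shows that it cannot be dropped. As in \citet{tao2026}, we use that Muon acts as sign descent with momentum on diagonal matrices. Muon ignores magnitudes, so arbitrarily faint gradients can make the iterate record the latest sample. The noise can then read this record and become biased.

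\begin{theorem}\label{thm:threshold}
Let $m\ge n\ge4$, $L_*,R,\sigma,H>0$ and $\gamma\in[0,1]$. Consider the problems that satisfy \eqref{eq:smooth}, \eqref{eq:variance}, \eqref{eq:holder} and $f(X_1)-\inf f\le R$, on a Markov stream with $\theta(1)=0$. There is an absolute constant $c>0$ such that, for all $\eta,\beta,b,T$, update \eqref{eq:muon} has
\begin{equation}\label{eq:lbmuon}
\cE_T\ge c\min\Big\{\sqrt{L_*R},\ \frac R{\eta T}+\frac{\min\{H\eta^\gamma,\sigma\}}{b}\Big\}
\end{equation}
on one of these problems. For all $\eta,T$, the SGD iteration $X_{t+1}=X_t-\eta g(X_t,\xi_t)$ has
\begin{equation}\label{eq:lbsgd}
\cE_T\ge c\min\Big\{\sqrt{L_*R},\ \sqrt{\frac R{\eta T}}+\min\{H(\eta\sigma)^\gamma,\sigma\}\Big\}
\end{equation}
on one of them.
\end{theorem}
\begin{proof}
It suffices to obtain each summand, capped at a multiple of $\sqrt{L_*R}$, on a separate problem. Let $X_1=0$ and call the first four diagonal entries $x,y_1,y_2,z$. All gradients below are diagonal. For $0<\mu\le\mu_0=\frac12\sqrt{L_*R}$, define $\phi_\mu$ by
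\[
\phi_\mu'(x)=\min\Big\{\mu,\ \max\Big\{0,\ \mu+\frac{L_*}2\Big(x+\frac R{2\mu}\Big)\Big\}\Big\}.
\]
This function is $L_*/2$-smooth, has slope $\mu$ on $[-R/(2\mu),\infty)$, and satisfies $\phi_\mu(0)-\inf\phi_\mu\le3R/4$.

\emph{First summands.} Take $f=\phi_\mu(x)$ and no noise. Use $\mu=\min\{\mu_0,R/(2\eta T)\}$ for Muon and $\mu=\min\{\mu_0,\sqrt{R/(2\eta T)}\}$ for SGD. The iterates stay in $x\ge-R/(2\mu)$, so $\cE_T=\mu$.

\emph{Second summand for Muon.} Let $s_0,s_1,\dots$ be independent and uniform on $\{\pm1\}^2$, and let $\xi_i=(s_{i-1},s_i)$. This is a stationary Markov chain with $\theta(1)=0$. Let $\chi(u)=\cos(\pi u/2)+\sin(\pi u/2)$. For integers $j$,
\[
\chi(j)\in\{\pm1\},\qquad\chi(j-1)=-\chi(j+1),\qquad\chi(j)\chi(j+1)=(-1)^j .
\]
Also $|\chi(u)-\chi(u')|\le3\min\{1,|u-u'|\}\le3|u-u'|^\gamma$. Choose a smooth compactly supported function $\psi$ with $\psi(j\eta)=2^j$ for $j=0,\dots,T$. Put $A=\min\{H\eta^\gamma,\sigma\}/24$ and $\mu=\min\{\mu_0,A/(2b)\}$. For a small $\delta>0$ let
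\[
f(X)=\phi_\mu(x)-\delta\arctan z-\frac{\delta\eta}{\pi b}\psi(z)\sum_{l=1}^2\sin\frac{\pi y_l}{\eta}.
\]
For $\xi=(s',s)$, the noise has only the three entries
\[
\zeta_x=A\sum_{l=1}^2\chi(y_l/\eta)\big(s(l)-s'(l)\big),\qquad
\zeta_{y_l}=-\delta\psi(z)\chi(y_l/\eta+1)\big(s(l)-s'(l)\big).
\]
It has mean zero. We have $|\zeta_x|\le6A\le\sigma/4$, and $\zeta_x$ varies by at most $12A(r/\eta)^\gamma\le Hr^\gamma/2$ over a distance $r$. The terms multiplied by $\delta$ are bounded and have bounded first and second derivatives. So all assumptions hold once $\delta$ is small enough.

Let $a_t=s_{bt}$. The average of $s-s'$ over batch $t$ telescopes to $(a_t-a_{t-1})/b$. Condition on $a_0=(1,1)$, which has probability $1/4$. We claim that at $X_t$, for every $t\le T$,
\begin{equation}\label{eq:record}
z=(t-1)\eta,\qquad y_l\in\eta\mathbb Z,\qquad\chi(y_l/\eta)=a_{t-1}(l)\quad(l=1,2).
\end{equation}
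This holds at $t=1$. Suppose that it holds up to time $t$. The $z$-entries of $G_1,\dots,G_t$ are negative because the sines vanish, so $z$ increases by $\eta$. With $y_l=j\eta$, the $y_l$-entry of $G_t$ is
\[
-\frac{\delta2^{t-1}}b\Big[(-1)^j+\chi(j+1)\big(a_t(l)-a_{t-1}(l)\big)\Big]=-\frac{\delta2^{t-1}}b\chi(j+1)a_t(l).
\]
Its magnitude exceeds the sum of the magnitudes of all earlier $y_l$-entries, so it decides the sign of that entry of $B_t$. Hence $j$ moves to $j+\chi(j+1)a_t(l)$. In either direction, $\chi$ takes the value $a_t(l)$ there. This proves \eqref{eq:record}.

By \eqref{eq:record}, the $x$-entry of $G_t$ is
\[
\phi_\mu'(x)+\frac Ab\sum_{l=1}^2\big(a_{t-1}(l)a_t(l)-1\big)\le\frac{2A}b\Big(\one_{\{a_t=a_{t-1}\}}-\frac34\Big).
\]
Thus the $x$-entry of $B_t$ can be nonnegative only if a weighted average of these indicators is at least $3/4$. Each indicator has conditional mean $1/4$, so by Markov's inequality this has probability at most $1/3$. For $x<0$ to hold at $X_t$, it must have happened in more than half of the earlier steps. By Markov's inequality again, that has probability at most $2/3$. When $x\ge0$ we have $\|\nabla f(X_t)\|_*\ge\mu$. Removing the conditioning gives $\cE_T\ge\mu/12$.

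\emph{Second summand for SGD.} Use the same stream with scalar signs $s_i$. Let $A=\min\{H(\eta\sigma)^\gamma,\sigma\}/4$, $\mu=\min\{\mu_0,A\}$ and $f=\phi_\mu(x)$. Let $h(y)$ be $4y/(\eta\sigma)-1$ clipped to $[-1,1]$, and set
\[
\zeta_x=-Ah(y_1)s',\qquad\zeta_{y_1}=-\frac\sigma4(s-s').
\]
Then \eqref{eq:variance} holds. So does \eqref{eq:holder}, because $|h(y)-h(y')|\le4(|y-y'|/(\eta\sigma))^\gamma$. On the event $s_0=-1$, the iterate $X_t$ has $y_1=\eta\sigma(s_{t-1}+1)/4$, so $h(y_1)=s_{t-1}$ and $\zeta_x=-A$. Hence $x$ never decreases on this event, and $\cE_T\ge\mu/2$.
\end{proof}

\begin{remark}
Fix all problem parameters in Theorem \ref{thm:threshold}, and let $0<\gamma\le1/3$. At $b=1$, minimizing \eqref{eq:lbmuon} over $\eta$ gives $\Omega(T^{-\gamma/(1+\gamma)})$. Theorem \ref{thm:main} attains this rate with $d=1$, $\eta=T^{-1/(1+\gamma)}$ and $\alpha=\eta^{2/3}$. For $\gamma=0$, no fixed batch size gives worst-case convergence.

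The batch size in Remark \ref{rem:batch} is sharp as well. By \eqref{eq:lbmuon}, reaching accuracy $\epsilon$ with $bT=\cO(\epsilon^{-4})$ forces $\eta=\Omega(b\epsilon^3)$ and $\min\{\eta^\gamma,1\}=\cO(b\epsilon)$. So for $0\le\gamma\le1/3$, the smallest batch that preserves the $\epsilon^{-4}$ complexity is
\[
b=\Theta\big(\epsilon^{-(1-3\gamma)/(1-\gamma)}\big).
\]
\end{remark}

\begin{remark}
Minimizing \eqref{eq:lbsgd} over $\eta$ gives $\Omega(T^{-\gamma/(1+2\gamma)})$. On the same class, batch-free Muon has rate $\cO(T^{-\min\{1/4,\ \gamma/(1+\gamma)\}})$. For every $0<\gamma<1/2$, Muon is thus polynomially faster than single-sample SGD with any constant step size. This comparison does not cover SGD with momentum or batching.
\end{remark}

\begin{thebibliography}{99}

\bibitem[Arjevani et~al.(2023)]{arjevani2023}
Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster, N.~Srebro, and B.~Woodworth.
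Lower bounds for non-convex stochastic optimization. \emph{Mathematical Programming}, 199:165--214, 2023.

\bibitem[Berbee(1979)]{berbee1979}
H.~C.~P. Berbee.
\emph{Random Walks with Stationary Increments and Renewal Theory}. Mathematical Centre Tracts 112, Amsterdam, 1979.

\bibitem[Beznosikov et~al.(2023)]{beznosikov2023}
A.~Beznosikov, S.~Samsonov, M.~Sheshukova, A.~Gasnikov, A.~Naumov, and E.~Moulines.
First order methods with Markovian noise: from acceleration to variational inequalities. In \emph{NeurIPS}, 2023.

\bibitem[Carmon et~al.(2020)]{carmon2020}
Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford.
Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 184:71--120, 2020.

\bibitem[Cutkosky and Mehta(2020)]{cutkosky2020}
A.~Cutkosky and H.~Mehta.
Momentum improves normalized SGD. In \emph{ICML}, 2020.

\bibitem[Dorfman and Levy(2022)]{dorfman2022}
R.~Dorfman and K.~Y. Levy.
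Adapting to mixing time in stochastic optimization with Markovian data. In \emph{ICML}, 2022.

\bibitem[Duchi et~al.(2012)]{duchi2012}
J.~C. Duchi, A.~Agarwal, M.~Johansson, and M.~I. Jordan.
Ergodic mirror descent. \emph{SIAM Journal on Optimization}, 22(4):1549--1578, 2012.

\bibitem[Even(2023)]{even2023}
M.~Even.
Stochastic gradient descent under Markovian sampling schemes. In \emph{ICML}, 2023.

\bibitem[Huang et~al.(2026)]{huang2026}
K.~Huang, S.~Pu, and K.~H. Johansson.
Muon attains $\cO(\varepsilon^{-3})$ iteration complexity under shuffling. arXiv:2611.18124, 2026.

\bibitem[H\"ubler et~al.(2026)]{hubler2026}
F.~H\"ubler, T.~Pethick, and S.~Sra.
Free heavy-tailed lunch for Muon: a theoretical justification of empirical success. arXiv:2606.14560, 2026.

\bibitem[Ibragimov(1962)]{ibragimov1962}
I.~A. Ibragimov.
Some limit theorems for stationary processes. \emph{Theory of Probability and Its Applications}, 7(4):349--382, 1962.

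\bibitem[Jordan et~al.(2024)]{jordan2024}
K.~Jordan et~al.
Muon: an optimizer for hidden layers in neural networks. \url{https://kellerjordan.github.io/posts/muon/}, 2024.

\bibitem[Karimi et~al.(2019)]{karimi2019}
B.~Karimi, B.~Miasojedow, E.~Moulines, and H.-T. Wai.
Non-asymptotic analysis of biased stochastic approximation scheme. In \emph{COLT}, 2019.

\bibitem[Kovalev(2025)]{kovalev2025}
D.~Kovalev.
Understanding gradient orthogonalization for deep learning via non-Euclidean trust-region optimization. arXiv:2503.12645, 2025.

\bibitem[Li and Hong(2025)]{li2025}
J.~Li and M.~Hong.
A note on the convergence of Muon. arXiv:2502.02900, 2025.

\bibitem[Nagaraj et~al.(2020)]{nagaraj2020}
D.~Nagaraj, X.~Wu, G.~Bresler, P.~Jain, and P.~Netrapalli.
Least squares regression with Markovian data: fundamental limits and algorithms. In \emph{NeurIPS}, 2020.

\bibitem[Pethick et~al.(2025)]{pethick2025}
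T.~Pethick, W.~Xie, K.~Antonakopoulos, Z.~Zhu, A.~Silveti-Falls, and V.~Cevher.
Training deep learning models with norm-constrained LMOs. In \emph{ICML}, 2025.

\bibitem[Shen et~al.(2026)]{shen2026}
W.~Shen, R.~Huang, M.~Huang, C.~Shen, and J.~Zhang.
On the convergence analysis of Muon. \emph{Transactions on Machine Learning Research}, 2026. arXiv:2505.23737.

\bibitem[Sun et~al.(2018)]{sun2018}
T.~Sun, Y.~Sun, and W.~Yin.
On Markov chain gradient descent. In \emph{NeurIPS}, 2018.

\bibitem[Tao et~al.(2026)]{tao2026}
H.~Tao, D.~Yu, D.~Zou, and L.~Zhang.
When and why Muon wins: a complexity-theoretic separation from SGD. arXiv:2611.41906, 2026.

\bibitem[Yu(1994)]{yu1994}
B.~Yu.
Rates of convergence for empirical processes of stationary mixing sequences. \emph{Annals of Probability}, 22(1):94--116, 1994.

\bibitem[Zhang and Lin(2026)]{zhang2026}
J.~Zhang and T.~Lin.
Tight complexity of Muon under heavy-tailed noise. arXiv:2605.18528, 2026.

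\end{thebibliography}

\end{document}
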